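# The Outcome of the Mode-Insertion Algorithm Is Undecidable for Three Linear Modes

Claude

*Autonomous unpublished manuscript*

Abstract— **The mode-insertion algorithm of Axelsson, Wardi, Egerstedt and Verriest alternates between optimizing the switching times of a schedule and inserting a new mode. It either stops or drives its optimality measure to zero. We ask whether one can compute, from the initial schedule, which of these happens, what cost is approached, and when the measure becomes permanently small. We construct a single problem for which all three answers are negative. It has three linear modes, a positive semidefinite quadratic cost, rational data and a fixed horizon. The result holds for every inner algorithm that returns exact Kuhn-Tucker points and lowers the cost after each insertion. In a second problem of the same kind, the computed state trajectories fail to converge. With two modes and a global inner solver, by contrast, there is a convergence rate independent of the initial schedule.**

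Keywords. Switched Systems, Mode Insertion, Optimal Control, Undecidability, Fictitious Play

## I. INTRODUCTION

Let a system switch among finitely many vector fields according to

$$\dot x=f_{\alpha(t)}(x),\qquad x(0)=x_0\in\mathbb R^n,\qquad \alpha(t)\in A, \tag{1}$$

and let the piecewise constant signal $\alpha(\cdot)$ be chosen so as to reduce

$$J=\int_0^T L(x)\,dt. \tag{2}$$

Ref. [1] analyzes a local method for this problem, based on the sensitivity formulas of [2]. The method optimizes the switching times of a modal sequence, inserts the mode whose insertion gradient $\Theta$ is most negative, and repeats. It stops if $\Theta=0$. The theorem of [1] is that, with a suitable Armijo step, $\Theta\to0$ along every infinite run.

Each insertion raises the dimension of the parameter space. We ask whether the algorithm remains predictable in spite of this growth, and show that it does not: the growing modal sequence can serve as the memory of a universal computer. For one fixed problem with rational data, three modes $\dot x=A_\alpha x$, and $L=x^TQx$ with $Q\succeq0$, none of the following can be computed from the initial schedule:

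- whether the algorithm stops;
- its final or limiting cost, to within a fixed positive error;
- an iteration after which $|\Theta|$ stays below a fixed positive level.

We assume, as in [1], that the steps are executed exactly. The inner algorithm may be the one in [1], a global solver, or any other strict descent to a Kuhn-Tucker point. The same construction gives a problem whose computed trajectories do not converge. For two modes, a global inner solver removes the second and third obstructions.

Refs. [3], [4], [5], [6] prove asymptotic stationarity for this method and its successors. We know of no earlier result on the computability of their outcomes. Refs. [7], [8] prove undecidability of stability properties of switched linear systems, which concern an unbounded time horizon. Here the horizon and the system are fixed, and the computation is performed by the optimizer.

The closest results in spirit show that the simplex method can be made to solve NP-hard and PSPACE-hard problems [9], [10], and that replicator dynamics is Turing complete [11]. Ref. [12] gives smooth convex functions on which Frank-Wolfe iterates do not converge. For an analytic function on a fixed Euclidean space, bounded iterates satisfying standard descent conditions do converge [13].

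Our main step is to make mode insertion reproduce Brown's fictitious play [14] in an arbitrary symmetric matrix game, one move per insertion. The facts we use about that process rest on known ideas. Its simulation of counter machines is essentially that of the Waterfall Model [15], and its cycling goes back to Shapley [16].

Section II describes the algorithm and fictitious play. Section III builds the system, Section IV analyzes the algorithm on it, and Section V discusses the scope of the results.

## II. BACKGROUND

As in [1], the functions $f_\alpha$ and $L$ are $C^2$, and the $f_\alpha$ grow at most linearly. A *schedule* consists of a modal sequence $\sigma=\alpha_1\cdots\alpha_{N+1}$ and times $0=\tau_0\le\dots\le\tau_{N+1}=T$. The intervals $[\tau_{j-1},\tau_j]$ are its *arcs*, and they may have zero length. The problem of minimizing $J$ over the switching times of $\sigma$ is denoted by $P_\sigma$.

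The costate solves $-\dot p=(\partial f_{\alpha(t)}/\partial x)^Tp+\nabla L$ with $p(T)=0$. By [2],

$$\frac{\partial J}{\partial\tau_j}=p(\tau_j)^T(f_{\alpha_j}-f_{\alpha_{j+1}})(x(\tau_j)), \tag{3}$$

and inserting the mode $\alpha$ at time $t$ changes the cost at the rate

$$D_\alpha(t)=p(t)^T(f_\alpha-f_{\alpha(t)})(x(t)).$$

At a Kuhn-Tucker point of $P_\sigma$, suppose that two arcs with modes $\alpha$ and $\alpha'$ contain the same time $\tau$, and that the first has positive length. Transferring time from the first to the second is a feasible direction along which (3) telescopes. Hence

$$p(\tau)^T(f_{\alpha'}-f_\alpha)(x(\tau))\ge0. \tag{4}$$

Equality holds if both arcs have positive length, so every $D_\alpha$ is continuous.

*Algorithm 2.1* ([1]). Start from a given schedule.

*Step 1.* Compute a Kuhn-Tucker point of $P_\sigma$ for the current sequence $\sigma$.

*Step 2.* Compute $\Theta=\min_{\alpha,t}D_\alpha(t)$.

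*Step 3.* If $\Theta=0$, stop. Otherwise choose a minimizing pair $(\alpha,t)$, split an arc at $t$ by a zero-length arc of mode $\alpha$, and return to Step 1.

We write $J_m$ and $\Theta_m$ for the values at the $m$th output of Step 1.

*Definition 2.1:* A *run* is an execution of Algorithm 2.1 in which $J_1$ is at most the cost of the initial schedule and $J_1>J_2>\cdots$. Ties may be broken arbitrarily.

The inner algorithm of [1] produces runs, and so does global minimization of $P_\sigma$.

Let $\mathbb N=\{0,1,\dots\}$, and let $\mathbf 1_i$ be the $i$th unit vector. *Fictitious play* for a $d\times d$ matrix $M$ is the recursion on $\mathbb N^d$ given by

$$\nu^{m+1}=\nu^m+\mathbf 1_i,\qquad i\in\arg\max_j\,(M\nu^m)_j. \tag{5}$$

We call $i$ the *move* at step $m$.

*Proposition 2.1:* Let $\mathcal H\subset\mathbb N$ be recursively enumerable. There are an integer matrix $M$ and a two-element set $F$ of indices, with $1,2\notin F$, such that the following holds. The play from $\nu^1=\mathbf 1_1+l\,\mathbf 1_2$ makes a move in $F$ if and only if $l\in\mathcal H$, and no tie occurs before or at its first such move.

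*Proof:* Take a counter machine which, started with $l$ in its first counter and zero in the others, halts exactly when $l\in\mathcal H$ [17]. Its instructions are increments, tests that decrement a nonzero counter or branch on a zero one, and one halting instruction.

Encode a configuration by a vector $y$. For an instruction $q$, let $y_q$ be $1$ if $q$ is current and $0$ otherwise. For a counter $c$, let $y_c$ be its content. Each index $i$ receives a linear form $u_i$ and a displacement $w_i$, as follows.

- An increment $q$ has one index, with form $2y_q$.
- A test $q$ of counter $c$ has two indices, with form $2y_q$ for the decrement and $3y_q-2y_c$ for the zero branch.
- For these indices, $w_i$ is the change in $y$ caused by the corresponding transition.
- The two indices in $F$ have zero displacement. Their forms are $2y_{\rm halt}$ and $0$.
- Indices $1$ and $2$ have the zero form. Their displacements are the unit vectors of the initial instruction and of the first counter.

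Put $M_{ij}=u_i(w_j)$, so that $(M\nu)_i=u_i(y)$ for $y=\sum_j\nu_jw_j$. The vector $\nu^1$ encodes the initial configuration. At every configuration, the index of the applicable transition, or of the halt, has value $2$ or $3$, and all other indices have smaller values. Thus (5) follows the machine. ■

## III. A SYSTEM THAT PLAYS A MATRIX GAME

Fix $M\in\mathbb Q^{d\times d}$ and a possibly empty set $F\subset\{1,\dots,d\}$ of *final* indices. The horizon will contain $d$ windows, and the number of pulses in window $i$ will store $\nu_i$. Until a final window is used, the cost of a Kuhn-Tucker point will depend only on the total number of pulses, so a descent method cannot discard any. The insertion gradients will depend on how the pulses are distributed, through $M\nu$.

**The time axis.** Let $T=101d$. For $i=1,\dots,d$, the $i$th *window* is $[101(i-1),101i-1]$, with midpoint $t_i$, and the $i$th *gap* is $[101i-1,101i]$. Let $Z$ be the set of endpoints of the gaps, and put

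$$\beta(t)=\prod_{\theta\in Z}(\theta-t).$$

Then $\beta\ge0$ on the windows, $\beta\le0$ on the gaps, and $\beta(T)=0$. Since the zeros are simple,

$$\operatorname{dist}(t,Z)=O(|\beta(t)|)\quad\text{on }[0,T]. \tag{6}$$

Let $r^*$ be the continuous function with $r^*(0)=1$, slope $0$ on the windows and slope $1$ on the gaps. Thus $r^*=i$ on window $i$, and $t-r^*+1=100i$ on gap $i$.

**The modes.** By squaring Hermite interpolants, choose rational polynomials $\ell_i\ge0$ with

$$\ell_i(j)=\delta_{ij},\qquad \ell_i'(j)=0\qquad(i,j=1,\dots,d).$$

The state is $(t,r,v,z)\in\mathbb R^{2+2d}$, with initial value $(0,1,0,0)$. Put

$$e_i=t-t_i-c_iv_i,\qquad c_i=\begin{cases}2,&i\notin F,\\0,&i\in F.\end{cases}$$

There are three modes, each with $\dot t=1$. Derivatives not listed are zero.

- $\mathsf W$ (wait): nothing else moves.
- $\mathsf S$ (shift): $\dot r=1$.
- $\mathsf P$ (pulse): $\dot v_i=\ell_i(r)$ and $\dot z_i=\ell_i(r)e_i^2$ for all $i$.

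Fix $R\ge2$ such that $(v,z)\in[0,R]^{2d}$ along every schedule.

**The cost.** For a rational $\varepsilon>0$, define the polynomial maps

$$s(v)=\operatorname{adj}(I-\varepsilon M\operatorname{diag}v)\,(1,\dots,1)^T,\qquad \omega_i(v)=s_i(v)v_i .$$

With $\Delta=\det(I-\varepsilon M\operatorname{diag}v)$, they satisfy

$$s_i=\Delta+\varepsilon(M\omega)_i. \tag{7}$$

Put $\Sigma=\sum_i\omega_i$ and $\eta=\sum_{i\in F}\omega_i$, and define

$$\Psi(\omega)=4+(1-\Sigma)^2-\tfrac34\eta^2,\qquad \Phi(v,z)=\sum_i s_i^3z_i+\Psi,\qquad \mu_i=-\frac1{s_i^3}\frac{\partial\Phi}{\partial v_i}.$$

For $\omega\ge0$ we have $\eta\le\Sigma$, and hence $\Psi\ge1+(2-\Sigma/2)^2$.

Fix $\varepsilon$ small enough that the following properties hold on $[0,R]^{2d}$.

- **(E1)** We have $\frac12\le s_i\le2$, and hence $\Phi\ge1$. The map $v\mapsto\omega$ is injective and has an invertible Jacobian.
- **(E2)** If $\Phi\le6$, then $v_i\le9$, $z_i\le6$ and $\mu_i\le3$ for all $i$.

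This is possible by compactness. As $\varepsilon\to0$, we have $s_i\to1$ and $\omega\to v$ in $C^1$. At $\varepsilon=0$, the bound $\Phi\le6$ gives $v_i\le4+2\sqrt5<9$, $z_i\le5$ and $\mu_i\le2$.

By interpolating an antiderivative, choose a rational polynomial $b$ such that

$$\int_\theta^T(r^*+b)\,dt=0\qquad(\theta\in Z). \tag{8}$$

Put

$$\Pi(r)=\prod_{i=1}^{d+1}(r-i),\qquad \chi(t,r)=\Pi(r)\,\ell_d\Big(\frac{t-r+1}{100}\Big),\qquad \kappa=\int_d^{d+1}\Pi^2\,dr.$$

Along $r^*$, the function $\chi$ vanishes before the last gap and equals $\Pi(r^*)$ on it. For a large integer $K$, to be fixed in Lemma 4.1, the running cost is

$$L=\big(r+b(t)-K\beta'(t)\big)^2+\big(\chi\Phi\big)^2. \tag{9}$$

Let $J^\circ=\int_0^T(r^*+b-K\beta')^2dt$. A schedule that uses $\mathsf S$ exactly on the gaps has cost

$$J=J^\circ+\kappa\,\Phi(v(T),z(T))^2. \tag{10}$$

**Linear-quadratic form.** The Carleman linearization of this system is finite. Let $d_0=\max_i\deg\ell_i$. Give $t$ and $r$ weight $1$, each $v_i$ weight $d_0+1$, and each $z_i$ weight $3d_0+3$. Differentiation along any mode strictly lowers weighted degree.

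Let $x$ list, in order of weighted degree, all monomials up to the larger of the degrees of the two polynomials squared in (9). Then

$$\dot x=A_\alpha x,\qquad L=x^TQx, \tag{11}$$

where the three matrices $A_\alpha$ are rational and strictly lower triangular, and $Q\succeq0$ is rational. Both descriptions assign the same cost to each schedule, so they have the same Kuhn-Tucker points, insertion gradients and runs. We calculate with the polynomial description.

**Reference schedules.** For $\nu\in\mathbb N^d$, let $|\nu|=\sum_i\nu_i$ and

$$\sigma(\nu)=\mathsf W(\mathsf{PW})^{\nu_1}\,\mathsf S\;\mathsf W(\mathsf{PW})^{\nu_2}\,\mathsf S\cdots\mathsf W(\mathsf{PW})^{\nu_d}\,\mathsf S .$$

Set $\varphi_0=5$, and for $k,q\ge1$ set

$$\varphi_k=4+\min_{y\ge0}\Big(\frac{y^3}{12k^2}+(1-y)^2\Big),\qquad \psi_q=1+\min_{y\ge0}\Big(\frac{y^3}{12q^2}+\big(2-\tfrac y2\big)^2\Big).$$

Both sequences are strictly decreasing, with $\varphi_k\to4$ and $\psi_1=8/3$. Let $a_k$ be the positive root of $a^2=2-4ka$. For $k\ge1$, the minimum defining $\varphi_k$ is attained at $y=2ka_k<1$, and $2ka_k\to1$.

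Suppose that $\nu$ vanishes on $F$ and $k=|\nu|\ge1$. Brouwer's theorem, applied to $v\mapsto(2a_k\nu_i/s_i(v))_i$ on $[0,2]^d$, gives a solution of $\omega(v)=2a_k\nu$. It is unique by (E1).

Let $\xi(\nu)$ be the following schedule with sequence $\sigma(\nu)$. It uses $\mathsf S$ on the gaps. In window $i$, its first $\mathsf P$-arc, if there is one, starts at $t_i+a_k/s_i(v)$. The $\mathsf P$-arcs and the pauses between them all have length $2a_k/s_i(v)$. They end before $t_i+4$, so they fit in the window, and all arcs have positive length.

The final state of $\xi(\nu)$ has the prescribed $v$, and $z_i=a_k^2v_i/(3s_i^2)$. Its cost is therefore $J^\circ+\kappa\varphi_k^2$.

## IV. ANALYSIS OF THE RUNS

Call a Kuhn-Tucker point of some $P_{\sigma(\nu)}$ *low* if its cost is at most $J^\circ+25\kappa$. Two lemmas classify the low points, including those with zero-length arcs. We write $g=p^T(f_{\mathsf P}-f_{\mathsf W})$, and note that $p^T(f_{\mathsf S}-f_{\mathsf W})=p_r$.

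*Lemma 4.1:* For all sufficiently large $K$, independently of $\nu$, every low point has the following properties.

(a) The $\mathsf S$-arcs are exactly the gaps, and the mode is $\mathsf W$ near both ends of each window.

(b) On window $i$,

$$g(t)=2\kappa\Phi s_i^3\Big(e_i(t)^2-\mu_i-2c_i\int_{B_i\cap[t,T]}e_i\Big). \tag{12}$$

Here $B_i$ is the union of the $\mathsf P$-arcs in that window, and $\Phi,s_i,\mu_i$ are evaluated at the final state.

(c) All insertion gradients are nonnegative on the gaps, and $D_{\mathsf S}>D_{\mathsf W}$ at all other times.

*Proof:* All implied constants below are independent of $K$, $\nu$ and the switching times.

Let $Y$ be the set where $\dot r\ne\dot r^*$, and let $h$ be its measure. Then $|r-r^*|\le h$. Expanding the first square in (9) and integrating by parts gives

$$J=J^\circ+2K\int_Y|\beta|\,dt+O(h)+\int_0^T\chi^2\Phi^2dt. \tag{13}$$

Thus $K\int_Y|\beta|=O(1)$ at low points, and $h\to0$ uniformly as $K\to\infty$.

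Once $h<1/2$, every gap meets an $\mathsf S$-arc in positive measure, and no $\mathsf S$-arc meets two gaps. There are exactly $d$ such arcs, so the $i$th arc corresponds to the $i$th gap. Moreover, $h$ is the sum of the distances between their corresponding endpoints.

Call the $d$ intervals complementary to the $\mathsf S$-arcs *blocks*, and for now let $B_i$ refer to block $i$. On that block $r=i+O(h)$, so

$$\ell_j(r)=\delta_{ij}+O(h),\qquad \ell_j'(r)=O(h). \tag{14}$$

Let $[t',T]$ be the last $\mathsf S$-arc. Before $t'$ we have $\chi=O(h)$. After $t'$ the variables $v,z$ are constant, and $\int_{t'}^T\chi^2=\kappa+O(h)$. By (13), the final value of $\Phi$ is at most $6$ for large $K$, so (E2) applies.

Let $1_{\mathsf P}$ indicate the mode $\mathsf P$. Along the trajectory, the costate satisfies

$$-\dot p_{z_j}=2\chi^2\Phi s_j^3,\qquad -\dot p_{v_j}=2\chi^2\Phi\,\partial_{v_j}\Phi-2c_j\ell_j(r)e_jp_{z_j}1_{\mathsf P},$$

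and $p_r=2K\beta+\rho$, where

$$\rho(t)=\int_t^T\Big[2(r+b)+\partial_r(\chi^2)\Phi^2+1_{\mathsf P}\sum_j\ell_j'(r)(p_{v_j}+e_j^2p_{z_j})\Big]. \tag{15}$$

Also, $g=\sum_j\ell_j(r)(p_{v_j}+e_j^2p_{z_j})$. The equations for $p_v,p_z,\rho,g$ do not involve $K$, so these functions are uniformly bounded and Lipschitz. Integrating the first two equations and using (14) proves (12) on block $i$, up to an error $O(h)$.

By (E2) and (14), we have $|B_i|\le9+O(h)$ and $\int_{B_i}e_i^2\le6+O(h)$. For large $K$, the Cauchy-Schwarz inequality bounds the integral in (12) by $8$ in absolute value. At both ends of the block, $|e_i|\ge50-18-h>31$. Since $\mu_i\le3$, it follows that $g>0$ at both ends.

Each block begins and ends with a $\mathsf W$-arc. If its first or last arc of positive length had mode $\mathsf P$, then (4) would give $g\le0$ at that end. Both therefore have mode $\mathsf W$. By (4) and $p(T)=0$, we obtain $p_r(\tau)=0$ at every endpoint $\tau$ of an $\mathsf S$-arc.

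We next show that $\rho(\tau)=O(h)$ at these endpoints. This is clear for $\tau=T$, so let $\tau\le t'$. The first term of (15) contributes $O(h)$ by (8), and the third does so by (14). The second term is $O(h)$ before $t'$. After $t'$ we have $(t-r+1)/100=d+O(h)$, so $\partial_r(\chi^2)=(\Pi^2)'(r)+O(h)$. There $\dot r=1$ and $\Phi$ is constant, so the contribution is

$$\Phi^2\big(\Pi(r(T))^2-\Pi(r(t'))^2\big)+O(h)=O(h).$$

Consequently $K|\beta(\tau)|=O(h)$. Summing over the endpoints and using (6) gives $h=O(h/K)$. For large $K$ this forces $h=0$, which proves (a) and (b).

Now $\rho=0$ and $g\ge0$ on $Z$. By (6) and the Lipschitz bounds, $|\rho|\le C|\beta|$ and $g\ge-C|\beta|$ for a constant $C$ independent of $K$. Take $K\ge C$. On the windows, $D_{\mathsf S}-D_{\mathsf W}=p_r\ge K\beta$. On the gaps, $p_r\le-K|\beta|\le\min(0,g)$, so $D_{\mathsf W}=-p_r$ and $D_{\mathsf P}=g-p_r$ are nonnegative. This proves (c). ■

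Fix such a $K$. From now on $v,z,s,\omega,\mu,\Phi$ denote final values. A *pulse* is a maximal interval of positive length on which the mode is $\mathsf P$.

*Lemma 4.2:* At a low point, let $\pi_i\le\nu_i$ be the number of pulses in window $i$. Put $k=\sum_{i\notin F}\pi_i$ and $q=\sum_{i\in F}\pi_i$.

(a) If $q=0$, then $\Phi=\varphi_k$, $\omega=2a_k\pi$, and

$$\Theta=-2\kappa\varphi_ka_k^2\max_i s_i .$$

This value is attained only by exchanging $\mathsf W$ and $\mathsf P$ at a zero of $e_i$, in a window $i$ that maximizes $(M\pi)_i$. If also $\pi=\nu\neq0$, the point is $\xi(\nu)$.

(b) If $q\ge1$, then $\Phi=\psi_q$, and each final window has at most one pulse. If $q=|F|$, then $\Theta=0$. Otherwise $\Theta<0$, and it is attained only by inserting $\mathsf P$ at the midpoint of a final window with no pulse. If $q=1<|F|$, then $\Theta\le-2\kappa$.

*Proof:* By Lemma 4.1(a) and (4), $g$ vanishes at both ends of every pulse.

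Let $i\notin F$. In window $i$ we have $\dot e_i=-1$ on the pulses and $\dot e_i=1$ elsewhere. At the end of the last pulse, (12) gives $e_i^2=\mu_i$. Within that pulse the integral in (12) equals $(e_i^2-\mu_i)/2$, so the expression in parentheses equals $\mu_i-e_i^2$. Hence the pulse takes $e_i$ from $\sqrt{\mu_i}$ to $-\sqrt{\mu_i}$, and the integral of $e_i$ over it is zero. Backward induction gives the same conclusion for every pulse.

Throughout the window, the gradient for exchanging $\mathsf W$ and $\mathsf P$ is therefore

$$2\kappa\Phi s_i^3(e_i^2-\mu_i). \tag{16}$$

This formula also holds in any window with no pulse. By (E2), $e_i$ changes sign in the window, so the minimum of (16) is $-2\kappa\Phi s_i^3\mu_i$.

Let $i\in F$. Then (12) is a positive multiple of $(t-t_i)^2-\mu_i$, so the only possible pulse is $[t_i-\sqrt{\mu_i},t_i+\sqrt{\mu_i}]$. If it is present, all insertion gradients in that window are nonnegative.

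In both cases a pulse adds $2\sqrt{\mu_i}$ to $v_i$ and $\frac23\mu_i^{3/2}$ to $z_i$. Thus $3z_i=\mu_iv_i$ in every window, including those with no pulse. Write $\partial_i=\partial/\partial v_i$ and $\Psi_j=\partial\Psi/\partial\omega_j$. Since $v_j\partial_is_j=\partial_i\omega_j-s_j\delta_{ij}$,

$$-s_i^3\mu_i=\sum_j\big(3s_j^2z_j\,\partial_is_j+\Psi_j\,\partial_i\omega_j\big)=-s_i^3\mu_i+\sum_j(s_j^2\mu_j+\Psi_j)\,\partial_i\omega_j .$$

The Jacobian of $\omega$ is invertible, so $s_j^2\mu_j=-\Psi_j$ for all $j$. With $\lambda=2(1-\Sigma)$, this reads

$$s_i^2\mu_i=\lambda\quad(i\notin F),\qquad s_i^2\mu_i=\lambda+\tfrac32\eta\quad(i\in F). \tag{17}$$

Suppose that $q=0$, so $\eta=0$. If $\lambda\le0$, there would be no pulses, which gives $\Sigma=0$ and $\lambda=2$. Hence $\lambda>0$ and $\omega=2\sqrt\lambda\,\pi$. It follows that $\lambda=2-4k\sqrt\lambda$, so $\sqrt\lambda=a_k$, and

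$$\Phi=\tfrac13\lambda\Sigma+4+(1-\Sigma)^2=\varphi_k .$$

The minimum of (16) is $-2\kappa\varphi_ka_k^2s_i$. By (7), $s_i$ is largest exactly when $(M\pi)_i$ is largest. Lemma 4.1(c) excludes all other insertions. If $\pi=\nu\ne0$, each $\mathsf P$-arc is a separate pulse, and the description of the pulses above identifies the schedule as $\xi(\nu)$.

Suppose that $q\ge1$. Then $\eta>0$, and (17) gives

$$\frac{\eta^2}{4q^2}=\lambda+\frac32\eta .$$

If $\lambda\ge0$, this gives $\eta\ge6$, whereas $\eta\le\Sigma\le1$. So $\lambda<0$. The non-final windows then have no pulses, and (16) is positive on them.

Hence $\Sigma=\eta$ and $\eta^2/(4q^2)=2-\eta/2$. This is the stationarity condition for the convex minimization defining $\psi_q$, and

$$\Phi=\frac{\eta^3}{12q^2}+1+\Big(2-\frac\eta2\Big)^2=\psi_q .$$

In a final window with no pulse, (16) has its unique minimum at $t_i$, with value $-2\kappa\psi_qs_i\eta^2/(4q^2)<0$. For $q=1$ we have $\eta=2$, and this value is $-\frac{16}3\kappa s_i\le-2\kappa$. Lemma 4.1(c) completes the proof. ■

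We can now follow an entire run.

*Proposition 4.1:* Let $\nu^1\ne0$ vanish on $F$. Consider a run whose initial schedule has sequence $\sigma(\nu^1)$ and satisfies

$$J<J^\circ+\kappa\varphi_{|\nu^1|-1}^2. \tag{18}$$

Its modal sequences have the form $\sigma(\nu^m)$, and the following hold.

(a) As long as $\nu^m$ vanishes on $F$, the $m$th iterate is $\xi(\nu^m)$, we have $0<-\Theta_m\le5\kappa/|\nu^m|^2$, and $\nu^{m+1}$ obeys (5).

(b) If the first move in $F$ occurs at step $m$, the run stops at iteration $m+|F|$ with cost $J^\circ+\kappa\psi_{|F|}^2$. If $|F|\ge2$, then $\Theta_{m+1}\le-2\kappa$.

*Proof:* Suppose that the $m$th sequence is $\sigma(\nu^m)$, where $\nu^m$ vanishes on $F$, and put $k=|\nu^m|$. The $m$th iterate has cost below $J^\circ+\kappa\varphi_{k-1}^2$. For $m=1$ this follows from (18), and afterwards from induction and strict descent.

The iterate is therefore low, and Lemma 4.2(a) shows that it has at least $k$ pulses. Thus $\pi=\nu^m$ and the iterate is $\xi(\nu^m)$. The bound on $\Theta_m$ follows from $\varphi_k\le5$, $a_k<1/(2k)$ and $s_i\le2$.

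The zeros of $e_i$ in window $i$ are interior to arcs of $\xi(\nu^m)$. Step 3 therefore replaces $\mathsf W$ by $\mathsf{WPW}$, or $\mathsf P$ by $\mathsf{PWP}$, in a window $i$ maximizing $(M\nu^m)_i$. Either replacement produces $\sigma(\nu^m+\mathbf 1_i)$. This proves (a).

Suppose now that $i\in F$. If the next iterate had no final pulse, it would have $\Phi\ge\varphi_k$, contradicting strict descent. So it has $q=1$.

While $q<|F|$, Lemma 4.2(b) shows that Step 3 inserts $\mathsf P$ into a further final window, which until then consisted of one $\mathsf W$-arc. The following iterate has at most $q+1$ final pulses and has $\Phi<\psi_q$. By Lemma 4.2 it has exactly $q+1$. The run stops when $q=|F|$, and (b) follows. ■

The main result follows.

*Theorem 4.1:* Let $\mathcal H\subset\mathbb N$ be recursively enumerable. There exist a problem (1)-(2) with rational data, three linear modes and a positive semidefinite quadratic cost, rational constants $J'<J''$ and $\gamma,C>0$, and a computable sequence of schedules $\zeta_0,\zeta_1,\dots$ with rational switching times, such that:

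(a) If $l\in\mathcal H$, every run from $\zeta_l$ stops. Its final cost is at most $J'$, and its next-to-last iterate has $\Theta\le-\gamma$.

(b) If $l\notin\mathcal H$, every run from $\zeta_l$ is infinite, with $J_m\downarrow J''$ and $|\Theta_m|\le C/m^2$.

These conclusions persist under sufficiently small feasible changes in the switching times of $\zeta_l$.

*Proof:* Take $M$ and $F$ from Proposition 2.1, and construct (11). Given $l$, put $\nu^1=\mathbf 1_1+l\,\mathbf 1_2$.

The switching times for $\sigma(\nu^1)$ that satisfy (18) form a relatively open set containing $\xi(\nu^1)$. Since the $A_\alpha$ are nilpotent, $J$ is a polynomial in the switching times with computable rational coefficients. The right side of (18) is a computable algebraic number. Enumerating rational points therefore finds a schedule $\zeta_l$ in this set.

Propositions 2.1 and 4.1 now give the assertions, with $J'=J^\circ+\frac{64}9\kappa$, $J''=J^\circ+16\kappa$, $\gamma=2\kappa$ and $C=5\kappa$. ■

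*Corollary 4.1:* Let $\mathcal H$ be the halting set, and choose any run from each $\zeta_l$. No algorithm with input $l$ can do any of the following for all $l$:

(i) decide whether the run stops;

(ii) compute its final or limiting cost to within $(J''-J')/3$;

(iii) compute a number $m(l)$ such that $|\Theta_m|<\gamma$ at all its iterations $m\ge m(l)$.

*Proof:* An algorithm for (i) or (ii) would decide $\mathcal H$. For (iii), Proposition 4.1(b) shows that the first move in $F$, if there is one, occurs before step $m(l)$. Executing $m(l)$ steps of (5) would then decide $\mathcal H$. ■

The exact test $\Theta=0$ is not itself the obstruction. For (11), the cost and the insertion gradients are piecewise polynomial, so each iteration can be executed exactly by quantifier elimination. A stopping test $|\Theta|\le\delta$ makes every run above finite. By (ii), however, no positive rational tolerance $\delta$ computed from $l$ can guarantee a cost close to the limiting one.

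The construction also separates convergence in the sense of [1] from convergence of the trajectories.

*Theorem 4.2:* There are a problem with rational data, three linear modes and a positive semidefinite quadratic cost, a modal sequence, and a nonempty open set of initial switching times, with the following property. Every run from this set is infinite and has $\Theta_m=O(m^{-2})$, but its final states $x_m(T)$ do not converge.

*Proof:* Take $F=\emptyset$, $\nu^1=\mathbf 1_1$, initial times satisfying (18), and the rock-paper-scissors matrix

$$M=\begin{pmatrix}0&-2&1\\1&0&-2\\-2&1&0\end{pmatrix}.$$

By Proposition 4.1, the run is infinite, $\Theta_m=O(m^{-2})$, and the $m$th iterate has $\omega=2a_m\nu^m$. Since $2ma_m\to1$, convergence of $x_m(T)$ would imply that $\nu^m/m$ converges to a probability vector $u$.

Every $i$ with $u_i>0$ is played infinitely often, and hence maximizes $(Mu)_i$. Therefore

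$$\max_i(Mu)_i=u^TMu=-(u_1u_2+u_2u_3+u_3u_1).$$

The diagonal of $M$ vanishes, so $\max_i(M\nu^m)_i$ is nondecreasing and $\max_i(Mu)_i\ge0$. Thus $u$ is a unit vector and $\max_i(Mu)_i=0$. But every column of $M$ has maximum $1$, a contradiction. ■

Finally, we consider two modes.

*Proposition 4.2:* Suppose that $|A|=2$ and that Step 1 returns global minimizers. Let $J^*$ be the infimum of $J$ over all schedules. There is a constant $C$, independent of the initial schedule, such that at every iteration

$$J_m-J^*\le C/m,\qquad |\Theta_m|\le C/\sqrt m .$$

*Proof:* If $D_\alpha(t)<0$, then by (4) no arc of mode $\alpha$ contains $t$. Each insertion therefore adds two changes of mode to the sequence. With $A=\{\alpha,\alpha'\}$, the $m$th sequence contains $(\alpha\alpha')^{m-1}$ as a subsequence.

For $m\ge2$, divide $[0,T]$ into $m-1$ equal cells. Rearrange any given schedule so that each cell uses $\alpha$ and then $\alpha'$, keeping the total duration of each mode in that cell. From a common starting state, this changes the state at the end of a cell by $O(m^{-2})$. Gronwall's inequality gives a uniform state error $O(1/m)$. Hence $J_m-J^*=O(1/m)$.

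At a Kuhn-Tucker point, $D_\alpha$ is continuous and uniformly Lipschitz on each arc, and hence uniformly Lipschitz on $[0,T]$. As in [1], use the minimizing mode on an interval of length $\delta$ containing the minimizing time. The cost changes by

$$\int D_\alpha\,dt+O(\delta^2)\le\Theta_m\delta+C_1\delta^2 .$$

The values $\Theta_m$ are uniformly bounded, so after enlarging $C_1$ we may take $\delta=|\Theta_m|/(2C_1)\le T$. This gives $\Theta_m^2\le4C_1(J_m-J^*)$. ■

Thus every two-mode problem admits an inner algorithm with a fixed convergence rate, for which $J_m$ is within $C/m$ of the final or limiting cost. Three is therefore the least number of modes for which parts (ii) and (iii) of Corollary 4.1 can both hold for every inner algorithm.

## V. CONCLUSIONS

On linear-quadratic problems with three modes, mode insertion can reproduce fictitious play in any rational symmetric matrix game, whichever strict descent method computes the Kuhn-Tucker points. As a result, its stopping is undecidable, its limiting cost cannot be computed from the initial schedule, and its trajectories need not converge. The convergence theorem of [1] admits no computable rate, even for one fixed system.

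The examples are specially constructed and have a large state dimension. We do not claim that their behavior survives perturbation of the matrices. Whether stopping is decidable for two linear modes is left open.
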